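# When Is Diversity Necessary? A Trichotomy for Genetic Algorithms with Pure Locus-wise Recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandenberger, Doron-Arad and Mossel showed that a genetic algorithm recombining by XOR needs a pool of about $n$ candidates to find a word of length $n$ efficiently. We classify the recombination rules that behave in this way, among all finite families of rules on a fixed finite alphabet that act locus by locus and are *pure*: a letter shared by all parents is inherited. Operators may be random and guided by the objective, provided each admissible letter has conditional probability at least a constant. For generation and mutation, every letter is admissible. The task is to produce a hidden word from Hamming feedback, and the pool restricts only which candidates can be parents.

Exactly one of three cases occurs. Exponentially many queries are needed with any pool; or a pool of size $O(\log^3 n)$ permits polynomially many queries; or polynomial query complexity has a threshold at pool size $\kappa n\pm O(\log^3 n)$, for an explicit rational $\kappa>0$. Outside the first case, a linear pool is necessary exactly when the rules have a quotient that is linear over a finite field. Without purity the trichotomy fails: we give rules with a threshold of order $\sqrt n$.

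## 1. Introduction

When genetic operators are expensive model calls, it matters both how often they are called and how many candidates are kept as possible parents. Brandenberger, Doron-Arad and Mossel [2] formalize this in their generation–mutation–recombination (GMR) framework. For parity learning with XOR recombination, they prove that pool size $w\le n$ gives query complexity $\Theta(w+2^{n-w})$. Thus a large pool can be necessary for every adaptive policy.

Their proof uses a special property of XOR: children stay in the linear span of their parents. This leaves a basic question. Is the need for diversity common among recombination operators, or is it caused by linear structure?

### Our Contribution

We answer this question for all pure locus-wise recombination rules on a fixed finite alphabet. Examples include uniform crossover, majority voting, and differential recombination $a-b+c$. Guidance is allowed: an operator may use the hidden objective and the whole of its parents to favor some admissible letters. It must give every admissible letter a constant conditional probability, so generation and mutation remain fallible at every locus.

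**Linear structure is the only cause of a linear pool threshold.** Two finite objects decide the complexity. A *blocker* is a set of letters that recombination cannot remove from a lineage, and it forces exponentially many queries with any pool. A *linear quotient* is a way of merging letters that makes all rules linear. If there is neither, a pool of size $O(\log^3 n)$ suffices for polynomially many queries.

**The threshold is explicit.** If there is a linear quotient and no blocker, the threshold is $(\kappa+o(1))n$, where $\kappa$ is the largest rate of a linear quotient. Below it, the query complexity is exponential in the deficit, up to a polylogarithmic window. The constant $\kappa$ does not depend on the guidance, and every positive rational occurs.

**Purity is needed.** We give impure rules on five letters whose threshold has order $\sqrt n$.

Most of the work is in the upper bound, which needs an efficient policy for every family without a blocker. It combines an algebraic criterion for generating all words with a recursive policy that stores small checkpoints.

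### Organization

Section 2 gives the model and Section 3 reviews related work. Section 4 states the classification and proves its lower bounds. Section 5 proves the algebraic criterion, and Section 6 uses it for the upper bound. Section 7 treats the impure example, and Section 8 concludes.

## 2. A Formal Model of Locus-wise Recombination

Fix a finite alphabet $A$ with $|A|\ge2$ and a constant $0<p\le 1/|A|$. Candidates are words in $A^n$, and their coordinates are called *loci*. Logarithms are to base two.

**Definition 1.** A *rule* of arity $k$ is a map $F$ from $A^k$ to nonempty subsets of $A$. It is *pure* if $k\ge1$ and $F(a,\dots,a)=\{a\}$ for all $a$. An operator *follows* $F$ if, for all parents $y^1,\dots,y^k$, its random child $z$ satisfies $z_i\in F(y^1_i,\dots,y^k_i)$ and
$$\Pr(z_i=a\mid z_1,\dots,z_{i-1})\ge p\qquad\text{for all }i\text{ and all }a\in F(y^1_i,\dots,y^k_i).$$
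A *proposal* is an operator of any arity that follows the rule with constant value $A$.

**Instances.** Let $\mathcal F$ be a finite nonempty family of pure rules. For each target $x\in A^n$ we have a GMR instance with unit costs and objective
$$U_x(z)=\tfrac1n|\{i:z_i=x_i\}|.$$
It has one recombination operator following each $F\in\mathcal F$, a proposal of arity zero (generation), and any further proposals, such as mutations. Subject to Definition 1, all distributions may depend arbitrarily on $x$. Each query applies one operator and reveals the child $z$ and $U_x(z)$.

**Policies.** A policy has *pool size* $w$ if after each query it keeps at most $w$ candidates, chosen from its previous pool and the new child. Parents must come from the pool. Let $T(n,w)$ be the least $T$ such that some policy with pool size $w$, for every $x$, queries $x$ within $T$ rounds with probability at least $2/3$.

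**Remark 1.** Our policies may remember and compute anything. In [2] the pool is the entire persistent state. Our lower bounds therefore also hold under that convention, while our upper bounds use the extra bookkeeping. Since $p$ is constant, mutation at rate $1/n$ is outside the model. With such mutation, hill climbing already solves the problem.

**Definition 2.** A *blocker* of $\mathcal F$ is a nonempty proper subset $C\subset A$ such that each $F\in\mathcal F$ has an index $j$ with
$$a_j\in C\implies F(a_1,\dots,a_k)\subseteq C.$$
A *linear quotient of rate* $m/d$, where $d,m\ge1$, is a surjection $\theta:A\to\mathbb F_q^{d\times m}$ for which there are matrices $R_{F,j}\in\mathbb F_q^{d\times d}$ with
$$\theta(b)=\sum_jR_{F,j}\,\theta(a_j)\qquad\text{whenever }F\in\mathcal F,\ b\in F(a_1,\dots,a_k).$$
Let $\kappa=\kappa(\mathcal F)$ be the largest rate of a linear quotient, or $0$ if there is none. The maximum exists because $q^{dm}\le|A|$.

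## 3. Related Work

**Diversity in genetic algorithms.** Population size and diversity have been analyzed for particular algorithms and objectives [6, 12]. The closest result is Theorem 3 of [2], which covers all policies for one family of operators and is more precise than ours on that family. Our linear lower bound adapts its span argument. Purity is a locus-wise form of Radcliffe's *respect* [10], and the probability floor is that of Santha–Vazirani sources [11].

**Generating sets of powers.** Wiegold [13] proved that the $n$-th power of a nontrivial finite group needs $\Theta(\log n)$ generators if the group is perfect, and $\Theta(n)$ otherwise. Kearnes, Kiss and Szendrei [7] extended this to algebras with a cube term. Their Theorem 4.4 is the closest precedent for our Theorem 2.

For finite idempotent algebras, having a cube term means that no subalgebra has a blocker [8]. We assume only that the whole algebra has none. Moreover, a small generating set does not by itself bound the number of queries or of intermediate words stored, especially when operators are random.

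**Algebraic tools.** Transitive terms and Lemma 4 come from the absorption theorem of Barto and Kozik [1]. Lemma 7 and the method of shrinking domains are modeled on Zhuk's strong subalgebras [14]. The last step of Theorem 2 is a collapsibility argument in the style of Chen [5]. Fixing coordinates successively while keeping a small generating family appears in Bulatov and Dalmau [3]. We prove the versions we need.

## 4. When Diversity is Necessary: A Classification

**Theorem 1 (Classification).** *Let $\mathcal F$ be a finite nonempty family of pure rules. There are $c_1,c_2>0$, depending only on $A,\mathcal F,p$, such that the following hold for all $n\ge2$, all $w\ge1$, and all instances as in Section 2.*

1. *If $\mathcal F$ has a blocker, then $T(n,w)\ge c_12^{c_1n}$.*
2. *If $\mathcal F$ has no blocker, then $T(n,w)\ge c_12^{c_1(\kappa n-w)}$. Moreover, for every $0\le\Delta\le\kappa n$,*
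$$w\ge\kappa n-\Delta+c_2\log^3n\quad\implies\quad T(n,w)\le n^{c_2}\,2^{c_2\Delta}.$$

Taking $\Delta=0$, and separating $\kappa=0$ from $\kappa>0$, gives the trichotomy.

**Examples.**

- The rule $\min(a,b)$ has a blocker, consisting of the least letter.
- A family containing uniform crossover, $F(a,b)=\{a,b\}$, has no blocker and $\kappa=0$. The same holds for Boolean majority and for the rule returning the winner in rock–paper–scissors.
- The rule $ab^{-1}c$ on a finite group has no blocker. The identities $ab^{-1}b=a=bb^{-1}a$ force the coefficient matrices to be $I,-I,I$. Hence $\kappa$ is the largest rank of an elementary abelian quotient. It is $0$ for perfect groups. For ternary XOR it is $1$, matching the threshold for binary XOR in [2].
- On $A=\mathbb F_2^{d\times m}$, the rules $a+R(b-c)$, for $R\in\mathbb F_2^{d\times d}$, have no blocker and $\kappa=m/d$. The identity map gives $\kappa\ge m/d$. Conversely, $A^n$ is generated by $\lceil mn/d\rceil+1$ words, so a quotient of shape $d'\times m'$ satisfies $m'n\le d'(\lceil mn/d\rceil+1)$ for all $n$.

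**Proof sketch.** The lower bounds follow quantities that recombination cannot improve. For the upper bound, we show that a set of words generates all of $A^n$ once it spans the linear part of the problem and displays every pattern on every $K$ loci, for a constant $K$. The first requirement costs about $\kappa n$ words and the second costs $O(\log n)$.

We apply this criterion only to boundedly many loci at a time, where a random operator can be retried until it gives the desired outcome. Purity protects the loci already finished. A recursion over blocks of loci keeps the pool small.

### 4.1. The lower bounds

We use a form of Odlyzko's subspace bound [9]. Maps on $A$ act on words locus by locus.

**Lemma 1.** *Let $\chi:A\to G$ be a surjection onto a nontrivial finite abelian group. Let $H$ be a coset of a subgroup of $G^n$ of index at least $|G|^s$. The output $z$ of a proposal satisfies $\Pr(\chi(z)\in H)\le(1-p)^s$.*

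*Proof.* Let $H_0$ be the subgroup, and put $G_i=\{u_i:u\in H_0,\ u_1=\dots=u_{i-1}=0\}$. Since $|H_0|=\prod_i|G_i|$, at least $s$ of the $G_i$ are proper subgroups. Given the earlier letters, membership in $H$ confines $\chi(z_i)$ to one coset of $G_i$. When $G_i\ne G$, this excludes a letter. ∎

**Lemma 2.** *Fix the target and a word $v$. Let $P$ be the probability that a policy with pool size $w$ queries $v$ within $T$ rounds.*

1. *If $C$ is a blocker and $v$ has $\nu$ letters outside $C$, then $P\le T(1-p)^\nu$.*
2. *If $\kappa>0$, then $P\le T|A|(1-p)^{n-w/\kappa}$.*

*Proof.* (1) Call a word clean if it avoids $C$ at those $\nu$ loci. A clean child of a recombination has a clean parent, so the first clean word comes from a proposal. Given the past, a proposal is clean with probability at most $(1-p)^\nu$.

(2) Take a linear quotient $\theta$ of rate $\kappa=m/d$. Purity and surjectivity give $\sum_jR_{F,j}=I$. We may therefore add a constant to $\theta$ and assume $\theta(v_1)\neq0$. View $\theta(z)$ as a $d\times mn$ matrix, and let $\xi$ be a nonzero row of $\theta(v)$.

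Let $W_t$ be the span of the rows of $\theta(y)$ over all $y$ in the pool before round $t$. Then $\dim W_t\le dw$. If $v$ is queried, there is a first round $t$ whose child $z$ has $\xi\in W_t+\operatorname{rowspan}\theta(z)$. In that round $\xi\notin W_t$. Recombination produces rows in $W_t$, so $z$ comes from a proposal, and $\eta\theta(z)\in\xi+W_t$ for some nonzero row vector $\eta\in\mathbb F_q^d$.

Conditionally on the past, apply Lemma 1 with $G=\mathbb F_q^m$, $\chi=\eta\theta$ and $s=n-w/\kappa$. Sum over $t$ and over the fewer than $q^d\le|A|$ choices of $\eta$. ∎

Taking $v=x$, with $x$ avoiding $C$ in the blocker case, proves both lower bounds of Theorem 1.

**Remark 2.** The bounds extend to approximation. Summing Lemma 2 over a Hamming ball shows that, for $\kappa>0$ and $w\le(1-\varepsilon)\kappa n$, even the value $1-\delta$ needs exponentially many queries, for a small constant $\delta>0$. The same holds with a blocker $C$ and a target avoiding $C$.

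## 5. A Criterion for Generating Every Word

In this section and the next, $\mathcal F$ has no blocker.

### The algebra of selections

A *selection* of $F$ is a function $f:A^k\to A$ with $f(a)\in F(a)$ for all $a$. We regard $A$ as an algebra whose operations are all selections of all rules. They are idempotent: $f(a,\dots,a)=a$. A *subalgebra* is a nonempty subset closed under the operations, and a *term* is a composition of them. Operations act coordinatewise on products.

Blockers of an algebra are defined as in Definition 2. The algebra $A$ has none. Indeed, given $C$, take a rule witnessing that $C$ is not a blocker of $\mathcal F$, and select a value outside $C$ whenever possible.

A term $t$ in which each variable occurs once is *transitive* on an algebra $E$ if it remains surjective when any one variable is fixed to any value. A term transitive on several algebras is transitive on their product and on their quotients.

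**Lemma 3.** *A finite idempotent algebra $E$ without a blocker has a transitive term.*

*Proof.* Grow a term from a single variable. For a leaf $\ell$, let $M_\ell$ be the set of pairs $(a,b)$ such that the term can output $b$ with $a$ at $\ell$. It contains the diagonal. By idempotence, replacing $\ell$ by an operation on new variables preserves the sets of the other leaves, and each new leaf has a set containing $M_\ell$.

If $M_\ell\ne E^2$, choose $b$ such that $C=\{a:(a,b)\notin M_\ell\}$ is nonempty. It is proper, as $b\notin C$. Since $C$ is not a blocker, some operation $f$ has, for every $j$, an input with $a_j\in C$ and $f(a)\notin C$. Substitute $f$ at $\ell$. The $j$-th new leaf gains the pair $(a_j,b)$. The process therefore stops at depth at most $|E|^2$. ∎

Given a transitive term $t$, call a proper subalgebra $C$ *absorbing* if $t$ outputs an element of $C$ whenever all but at most one of its arguments lie in $C$. We view binary relations as bipartite graphs.

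**Lemma 4.** *Let $E$ be finite and idempotent, with a transitive term $t$ and no absorbing subalgebra. Let $R$ be a subalgebra of $E\times E^s$ projecting onto both factors. Let $\Gamma\subseteq E^2$ relate elements of the first factor that have a common neighbor. If $\Gamma$ is connected, then $R=E\times E^s$.*

*Proof.* The power $E^s$ has no absorbing subalgebra. Such a subalgebra would contain exactly one of some two tuples differing in a single coordinate. Fixing their other coordinates would give an absorbing subalgebra of $E$. We prove two claims about any subalgebra $R$ of $E\times E^s$ with full projections.

(a) *If all of $E$ has a common neighbor, then $R$ is full.* The common neighbors form a subalgebra $C$. Suppose $u_l\in C$ for all $l\ne j$, and let $a_j$ be a neighbor of $u_j$. For any $b\in E$, choose the other $a_l$ so that $t(a)=b$. Then $(b,t(u))\in R$, and so $t(u)\in C$. Since $C$ is not absorbing, $C=E^s$.

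(b) *If every two elements of $E$ have a common neighbor, then $R$ is full.* Suppose all sets of at most $h\ge2$ elements have one, and let $|Y|=h-1$. The pairs $(a,b)$ for which $Y\cup\{a,b\}$ has a common neighbor form a reflexive subalgebra of $E^2$ containing $E\times Y$. By (a), it is $E^2$. By induction on $h$, all of $E$ has a common neighbor, and (a) applies to $R$.

The relational powers of $\Gamma$ are reflexive symmetric subalgebras of $E^2$. By (b), if $\Gamma^{2i}$ is full then so is $\Gamma^i$. Connectivity thus implies $\Gamma=E^2$, and (b) finishes the proof. ∎

### The linear part

Let $\Lambda$ be the ring with noncommuting generators $r_{f,j}$, one for each argument of each operation, subject to $\sum_jr_{f,j}=1$ for each $f$. A left $\Lambda$-module becomes an idempotent algebra by setting $f(y)=\sum_jr_{f,j}y_j$. Translations are automorphisms of this algebra.

Call a finite module *good* if it is semisimple and has a transitive term. Finite powers and quotients of good modules are good. So are submodules, since they are direct summands.

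**Lemma 5.** *Every subalgebra of a good module is a coset of a submodule.*

*Proof.* Translate the subalgebra $B$ so that it contains $0$. Then $r_{f,j}B\subseteq B$, so the subgroup $N$ generated by $B$ is a good submodule. Write its transitive term as $\sum_j\lambda_jy_j$, with $\sum_j\lambda_j=1$.

An absorbing $C\subset N$ would satisfy $C+\lambda_jN\subseteq C$ for all $j$. This gives $C+N\subseteq C$, which is impossible. Now apply Lemma 4 to $\{(a,b)\in N^2:b-a\in B\}$. For $\beta\in B$, the elements $a$ and $a+\beta$ have a common neighbor, so $\Gamma$ is connected. The relation is full, and $B=N$. ∎

List the finitely many homomorphisms from $A$ onto simple modules, up to isomorphism, and let $\varphi$ be their product. Its codomain is good by Lemma 3. By Lemma 5, after translating $\varphi$ we obtain a surjective homomorphism
$$\varphi:A\to Q$$
onto a good module, possibly zero.

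Every homomorphism from $A$ to a good module is constant on the fibers of $\varphi$. Indeed, its composition with the projection to a simple summand is constant or surjective, by Lemma 5.

The next lemma changes a letter within its fiber by a term that has no effect on a given module.

**Lemma 6.** *Let $D$ be a good module and let $\varphi(a)=\varphi(b)$. There is a term $s(z,(y_c)_{c\in A})$ that equals $z$ identically on $D$ and satisfies $s(a,(c)_{c\in A})=b$ in $A$.*

*Proof.* Let $E$ be the good module of all functions $D^{1+|A|}\to D$. Identify $z$ and the $y_c$ with the coordinate projections. Let $R$ be the subalgebra of $A\times E$ generated by $(a,z)$ and all pairs $(c,y_c)$. We must show $(b,z)\in R$.

Each fiber $R(c)$ is a subalgebra of $E$, hence a coset of a submodule $N_c$. For each operation $f$,
$$r_{f,j}N_{c_j}\subseteq N_{f(c_1,\dots,c_k)}.$$
Fix a simple submodule $L\subseteq E$, and put $C=\{c:L\subseteq N_c\}$. For each $f$ choose $j$ with $r_{f,j}L\ne0$. If $c_j\in C$, then $N_{f(c_1,\dots,c_k)}$ meets $L$ nontrivially and hence contains it. Since $A$ has no blocker, $C$ is empty or all of $A$.

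Each $N_c$ is the sum of its simple submodules, so all the $N_c$ equal one submodule $N$. Thus $c\mapsto R(c)$ is a homomorphism to the good module $E/N$. It follows that $R(b)=R(a)\ni z$. ∎

### The criterion

A set of words is *$h$-full* if it displays every pattern on every set of at most $h$ loci.

**Theorem 2 (Generating every word).** *Suppose the finite idempotent algebra $A$ has no blocker. There is $K\ge1$ such that, for every finite set $I$, each $K$-full subalgebra $R\subseteq A^I$ with $\varphi(R)=Q^I$ equals $A^I$.*

Subalgebras of $A$ may have blockers, or linear quotients that $A$ lacks. The proof handles each possibility in the following lemma.

**Lemma 7.** *A finite idempotent algebra $B$ with $|B|\ge2$ satisfies at least one of the following.*

- (a) *It has a blocker.*
- (b) *It has a homomorphism $\psi$ onto a nonzero good module.*
- (c) *There are $h\ge1$ and a proper subalgebra $B'$ such that every $h$-full subalgebra of any finite power $B^J$ meets $(B')^J$.*

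*Proof.* Suppose (a) fails, and let $t$ be a transitive term of arity $k$. Pass to a simple quotient $E$ with $|E|\ge2$. It suffices to prove (b) or (c) for $E$, since both pull back to $B$.

If $E$ has an absorbing subalgebra $C$, then (c) holds with $h=k$. We find a word taking values in $C$ on $J'\subseteq J$ by induction on $|J'|$. For $|J'|\le k$, use $k$-fullness. Otherwise choose distinct $i_1,\dots,i_k\in J'$ and words $y^j$ taking values in $C$ on $J'\setminus\{i_j\}$. Then $t(y^1,\dots,y^k)$ works.

Assume now that $E$ has no absorbing subalgebra. If no finite power of $E$ has a proper $2$-full subalgebra, then (c) holds with a singleton. Otherwise choose a proper $2$-full subalgebra $R\subset E^s$ with $s$ minimal. Then $s\ge3$, and $R$ projects onto every $s-1$ coordinates.

Single out any coordinate and view $R$ inside $E\times E^{s-1}$. The components of $\Gamma$ are the classes of a congruence of $E$. By Lemma 4 there is more than one, so by simplicity they are singletons. Thus each coordinate is determined by the others. Fixing all but three coordinates gives the table of a quasigroup operation $\circ:E^2\to E$, which is a homomorphism.

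Fix $a_0,b_0\in E$, and define
$$0=a_0\circ b_0,\qquad(a\circ b_0)+(a_0\circ b)=a\circ b.$$
Then $(E,+)$ is a loop, that is, a quasigroup with identity $0$. The maps $a\mapsto a\circ b_0$ and $b\mapsto a_0\circ b$ are automorphisms of the algebra $E$. Hence every term $f$ satisfies $f(u+v)=f(u)+f(v)$.

A tuple in $E^k$ supported at position $j$ commutes and associates with all tuples vanishing at $j$. By transitivity, $t$ maps the latter tuples onto $E$. So every value $t(0,\dots,e,\dots,0)$ lies in the center of the loop. Each $e=t(e,\dots,e)$ is a sum of such values, and the center is an abelian group. Therefore $(E,+)$ is an abelian group.

The operations are additive and idempotent, so $E$ is a $\Lambda$-module. It is simple, because submodules give congruences. This proves (b). ∎

**Proof of Theorem 2.** Let $t$ be a transitive term of $A$, of arity $k$. Let $h\ge1$ bound the constants in Lemma 7(c) for the subalgebras of $A$ to which that case applies. Set $K=k+h2^{|A|}$.

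A *box* is a product $\prod_{i\in I}B_i$ of subalgebras of $\varphi^{-1}(0)$. Call $R$ *$l$-flexible* over the box if, for every $S\subseteq I$ with $|S|\le l$ and every $\pi\in A^S$, some word of $R$ equals $\pi$ on $S$ and lies in the box off $S$.

*Step 1: an initial box.* We show that $R$ is $K$-flexible over $\varphi^{-1}(0)^I$. Given $S$ and $\pi$, choose $z\in R$ with $\varphi(z)=\varphi(\pi)$ on $S$ and $\varphi(z)=0$ elsewhere.

For each $i\in S$ in turn, apply Lemma 6 with $D=Q$, $a=z_i$ and $b=\pi_i$. By $K$-fullness, choose $y_c\in R$ with letter $c$ at $i$ and agreeing with $z$ on $S\setminus\{i\}$. Replace $z$ by $s(z,(y_c))$. This sets $z_i=\pi_i$ and preserves both $\varphi(z)$ and the other letters on $S$.

*Step 2: shrinking the box.* Suppose $R$ is $l$-flexible, with $l\ge h$. Let $B$ be a largest factor of the box, assume $|B|\ge2$, and put $J=\{i:B_i=B\}$. We replace each factor indexed by $J$ with a proper subalgebra, keeping $(l-h)$-flexibility.

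For $|S|\le l-h$ and $\pi\in A^S$, let $R_\pi$ be the subalgebra of words in $R$ that equal $\pi$ on $S$ and lie in the box off $S$. Apply Lemma 7 to $B$.

In case (c), the projection of $R_\pi$ to $B^{J\setminus S}$ is $h$-full. So we may replace $B$ by $B'$.

In case (b), we replace $B$ by $\psi^{-1}(0)$. Choose $b\in\psi^{-1}(0)$ and $z\in R_\pi$. For each $i\in J\setminus S$ in turn, apply Lemma 6 to $z_i$, $b$ and $D=\psi(B)$; this is allowed since $B\subseteq\varphi^{-1}(0)$. By flexibility, choose $y_c\in R$ equal to $\pi$ on $S$, equal to $c$ at $i$, and in the box elsewhere. Replace $z$ by $s(z,(y_c))$. The new word lies in $R_\pi$ and has letter $b$ at $i$. At the other loci of $J\setminus S$, all arguments lie in $B$, so the value of $\psi$ is unchanged.

In case (a), let $j(f)$ be the indices witnessing a blocker of $B$. Draw an arc $b_{j(f)}\to f(b)$ for each operation $f$ and each input $b$ from $B$. Call a nonempty subset of $B$ *closed* if no arc leaves it. Closed sets are subalgebras. Minimal closed sets are proper, because the blocker is closed. Every letter of $B$ has a path into a minimal closed set.

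Start with a word $z\in R$ in the box. For each $i\in J$ in turn, follow such a path at locus $i$. To traverse an arc, apply $f$ with $z$ in position $j(f)$. By flexibility, the other arguments can be words of $R$ in the box with the required letters at $i$. Loci treated earlier stay in their closed sets. We obtain a word $z$, independent of $S$ and $\pi$, with $z_i$ in a minimal closed set $B_i'$ for all $i\in J$.

Follow the indices $j(f)$ from the root of $t$ to a leaf, and put $z$ at that leaf. By transitivity and flexibility, we can fill the other leaves with words of $R$ that lie in the box off $S$ and make the output equal $\pi$ on $S$. The output lies in $R_\pi$, and its letter at each $i\in J\setminus S$ lies in $B_i'$. This gives the new box.

Each application of Step 2 eliminates one subalgebra and introduces only smaller ones. After at most $2^{|A|}$ applications, $R$ is $k$-flexible over a box consisting of a single word $o$.

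*Step 3: reaching every word.* Now $R$ contains all words within Hamming distance $k$ of $o$. We proceed by induction on the distance. Let $v$ be farther away, and choose distinct loci $i_1,\dots,i_k$ where it differs from $o$. Let $y^1,\dots,y^k$ agree with $v$ off these loci. At $i_j$, give $y^j$ the letter $o_{i_j}$, and choose the letters of the other words so that $t$ outputs $v_{i_j}$. Each $y^j$ is closer to $o$ than $v$ is. Hence $v=t(y^1,\dots,y^k)\in R$. ∎

## 6. Proof of Theorem 1: The Upper Bound

We first show how to produce any prescribed word. Implied constants depend only on $A,\mathcal F,p$.

### Executing terms

All selections of one rule induce the same operation on $Q$. It suffices to check this for $Q\ne0$ and two selections differing at a single input. Their arity $k$ is at least two, by purity. The difference of the induced operations is an additive map on $Q^k$ that is nonzero at no more than one point. Since $|Q^k|\ge4$, it is zero.

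To *execute* a selection $f$ on a set $Z$ of loci, call the corresponding operator until its child agrees with $f$ on $Z$. Each attempt succeeds with probability at least $p^{|Z|}$. Terms are executed one operation at a time. The result has the correct letters on $Z$ and the correct $\varphi$-image at every locus. For bounded $Z$ and a term of bounded size, this takes $O(1)$ expected queries and $O(1)$ extra pool slots. We can copy a candidate by recombining it with itself.

The ternary term functions of $Q$ form a subalgebra of $Q^{Q^3}$ containing the three projections. By Lemma 5, for each $\lambda\in\Lambda$ there is a term acting on $Q$ as
$$\tau_\lambda(u,y,y')=u+\lambda(y-y').$$
Finitely many such terms suffice. Executing them with $Z=\varnothing$, we can accumulate linear combinations of $\varphi$-images using $O(1)$ extra slots.

By Wedderburn's theorems, $\Lambda$ acts on $Q$ as a product of full matrix rings over finite fields. Correspondingly, $Q$ is a direct sum of components $\mathbb F_q^{d\times m}$, one for each ring, with action by left multiplication. Since selections of a rule agree on $Q$, each component of $\varphi$ is a linear quotient of $\mathcal F$. Thus $m/d\le\kappa$ for each component.

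### Cells and kits

Choose an integer $\ell\ge1$ with $\kappa\ell$ integral. Partition the loci into *cells* of size $\ell$, except that the last may be smaller. Since $m\ell\le d\kappa\ell$ in each component, the copy of $Q^\ell$ on a cell, or the smaller power on the last cell, has a list of $\kappa\ell$ module generators. Fix such generators $\varepsilon_\alpha\in Q^n$, each supported on its cell.

Let $Z$ be a union of cells and $v\in A^Z$. A *kit* for $(Z,v)$ has one candidate $e_\alpha$ for each generator belonging to a cell of $Z$, with
$$\varphi(e_\alpha)=\varphi(v)+\varepsilon_\alpha\quad\text{on }Z.$$
It has $\kappa|Z|+O(1)$ members. If $\kappa=0$, then $Q=0$ and kits are empty.

**Lemma 8.** *Given $v\in A^n$, a policy with pool size $\kappa n+O(\log n)$ can, in polynomially many expected queries, obtain a candidate $u$ with $\varphi(u)=\varphi(v)$, a kit for $([n],v)$, and a $K$-full set of $O(\log n)$ candidates.*

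*Proof.* Fix $Y\subseteq[n]$ and $o\in Q^Y$. We claim that for a batch of $\lceil\kappa|Y|\rceil+O(\log n)$ generations $g_j$, the elements $\varphi(g_j)|_Y-o$ generate the module $Q^Y$ with probability at least $1/2$.

Consider one component $\mathbb F_q^{d\times m}$. We need the rows of these elements to span $\mathbb F_q^{m|Y|}$. Let $s$ be a large constant times $\log n$. While the current span has codimension at least $ms$, a generation raises its dimension by $d$, except with probability $|A|(1-p)^s$. This follows from Lemma 1 and a union bound over nonzero combinations of the $d$ new rows.

After $\lceil\kappa|Y|\rceil$ generations, the codimension is therefore below $ms$, except with probability $(\kappa n+1)|A|(1-p)^s$. While the span is proper, Lemma 1 gives each generation a constant probability of enlarging it. So $O(\log n)$ further generations complete the span, with failure probability below any desired constant. A union bound over the components proves the claim.

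To build $u$, generate $g_0$. Draw batches for $Y=[n]$ and $o=\varphi(g_0)$, discarding failures, until one generates the module. Starting from $g_0$, accumulate a candidate with image $\varphi(v)$ using the terms $\tau_\lambda$. Then discard the batch.

Build the kit one cell at a time. Let $Y$ consist of the current and later cells, and draw a successful batch for $o=\varphi(v)|_Y$. The differences $\varphi(g_j)-\varphi(u)$, together with the generators of the earlier cells, generate $Q^n$. Starting from $u$, we can therefore accumulate the kit members of the current cell. Then discard the batch. Earlier kit members occupy $\kappa(n-|Y|)$ slots and the batch occupies $\kappa|Y|+O(\log n)$.

Finally, a generation displays a given pattern on at most $K$ loci with probability at least $p^K$. By a union bound, $O(\log n)$ generations are $K$-full with probability at least $1/2$. Repeat until they are. ∎

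The last argument also shows that $A^W$ has a $K$-full subset of size $O(\log n)$ for every $W\subseteq[n]$.

### Repairing a word

We define a procedure $\operatorname{Repair}(Z,v,\mathcal P)$, for a union of cells $Z$ and $v\in A^Z$. Its inputs occupy three disjoint groups of slots:

- a nonempty list $\mathcal P$ of candidates whose $\varphi$-images equal $\varphi(v)$ on $Z$;
- a kit for $(Z,v)$;
- a *checkpoint* $\mathcal G$, which is a set of candidates that is $K$-full on $Z$.

**Lemma 9.** *Using only recombination, starting from these inputs, Repair overwrites each member of $\mathcal P$ with a candidate equal to $v$ on $Z$. It may also overwrite kit members. On return, each overwritten slot has its original $\varphi$-image at all $n$ loci, and $\mathcal G$ is unchanged. A call with $|\mathcal P|=1$ uses $O(\log^3n)$ extra slots and polynomially many expected queries.*

*Proof.* We induct on the number $\sigma$ of cells in $Z$.

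*Base case: $\sigma\le K+1$.* The restrictions of the inputs to $Z$ generate a $K$-full subalgebra. Its $\varphi$-image contains $\varphi(v)$ and all $\varphi(v)+\varepsilon_\alpha$, so it is $Q^Z$ by Lemma 5. By Theorem 2 the subalgebra is $A^Z$. Since $|Z|$ is bounded, any pattern on $Z$ can be produced by executing a term of bounded size.

For each $y\in\mathcal P$ and each $i\in Z$ in turn, produce candidates $y_c$ with letter $c$ at $i$ and agreeing with $y$ on $Z\setminus\{i\}$. Take the term $s$ from Lemma 6 with $D=Q$, $a=y_i$ and $b=v_i$. Replace $y$ by $s(y,(y_c))$, executed on $Z$. This corrects locus $i$ and preserves $\varphi(y)$ and the other letters on $Z$. The call uses $O(|\mathcal P|)$ expected queries and $O(1)$ extra slots.

*Recursive case.* Set
$$L=\max\{4(K+1)^2,\ \lceil(\log n)^{1/K}\rceil\},\qquad r=\min\{L,\sigma\}.$$
Split $Z$ into nonempty blocks $Z_1,\dots,Z_r$ of at most $\lceil\sigma/r\rceil$ cells each. Let $u$ denote the current first member of $\mathcal P$, and put $\mathcal G_0=\mathcal G$. Before round $j$ we maintain the following invariant.

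> The members of $\mathcal P$, the kit members of $Z_j\cup\dots\cup Z_r$, and the members of $\mathcal G_{j-1}$ all equal $v$ on $Z_1\cup\dots\cup Z_{j-1}$. The set $\mathcal G_{j-1}$ is $K$-full on $Z_j\cup\dots\cup Z_r$.

Round $j=1,\dots,r$ has two steps. The first is skipped when $j=r$.

*Step 1: build the next checkpoint.* For each union $W$ of $\min\{K,r-j\}$ blocks after $Z_j$, fix a $K$-full subset of $A^W$ of size $O(\log n)$. For each word $\omega$ in it, let $v'$ equal $v$ on $Z_j$ and $\omega$ on $W$, and do the following.

1. From $u$ and the kit members of $W$, accumulate a candidate $y$ with $\varphi(y)=\varphi(v')$ on $Z_j\cup W$.
2. Replace each kit member $e$ of $Z_j\cup W$ by $\tau_1(e,y,u)$. These now form a kit for $(Z_j\cup W,v')$.
3. Call $\operatorname{Repair}(Z_j\cup W,v',\{y\})$ with this kit and checkpoint $\mathcal G_{j-1}$.
4. Replace each of these kit members $e$ by $\tau_1(e,u,y)$, which restores its original $\varphi$-image. Add $y$ to $\mathcal G_j$.

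*Step 2: finish the block.* Let $\mathcal P'$ consist of $\mathcal P$ and the kit members of the later blocks. Their images equal $\varphi(v)$ on $Z_j$. Call $\operatorname{Repair}(Z_j,v|_{Z_j},\mathcal P')$ with the kit members of $Z_j$ and checkpoint $\mathcal G_{j-1}$. If $j>1$, discard $\mathcal G_{j-1}$.

*Correctness.* Every candidate used in round $j$ equals $v$ on the earlier blocks. By purity, so does every child. After the round, all members of $\mathcal P'$ and $\mathcal G_j$ also equal $v$ on $Z_j$. Any $K$ later loci lie in one of the sets $W$, so $\mathcal G_j$ is $K$-full on the later blocks. The invariant is preserved, as are the $\varphi$-images of $\mathcal P$ and the kit.

*Query count.* If $\sigma\le L$, all subcalls are base cases. Otherwise each has at most $2(K+1)\sigma/L\le\sigma/\sqrt L$ cells. The recursion depth is thus $O(1+\log n/\log L)$. A call makes $O(L^{K+1}\log n)=L^{O(1)}$ subcalls, because $\log n\le L^K$. Hence there are $n^{O(1)}$ calls in all.

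If the initial list has one member, every later list consists of kit members and one other candidate, so it has size $O(n)$. Each call therefore makes polynomially many expected queries of its own.

*Pool size.* All levels share the slots of the kit. Each level adds at most two checkpoints and $O(1)$ working candidates. A checkpoint has size $O(L^K\log n)=O(\log^2n)$, and there are $O(\log n)$ levels. ∎

### Completing the proof

Lemma 8, followed by $\operatorname{Repair}([n],v,\{u\})$, produces any prescribed $v$ with pool size $\kappa n+O(\log^3n)$ and polynomially many expected queries.

For $\Delta>0$, let $n_0=\lceil\Delta/\kappa\rceil\le n$. Repeat each generation until it agrees with $v$ on the first $n_0$ loci. This multiplies its expected cost by at most $p^{-n_0}$. Conditioning on a prefix preserves the probability floor at later loci, and recombination preserves the common prefix. Apply the construction to the remaining loci, if there are any. The pool size becomes at most $\kappa n-\Delta+O(\log^3n)$, and the expected number of queries is $n^{O(1)}2^{O(\Delta)}$.

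To find the hidden target, produce one fixed word and each of its $n(|A|-1)$ single-letter modifications, one after another. Their objective values determine $x$. Then produce $x$. Stopping after three times the bound on the expected number of queries gives success probability at least $2/3$, by Markov's inequality. This proves Theorem 1. ∎

## 7. Purity is Necessary for the Trichotomy

**Theorem 3 (An intermediate threshold).** *There are constants $c,C>0$ and a finite family of rules on five letters, not pure, with the following property. Suppose every operator chooses admissible letters uniformly and independently, and generation is the only proposal. Then, for large $n$,*
$$T(n,w)\le n^C\quad\text{if }w\ge C\sqrt n,\qquad T(n,w)\ge2^{c\sqrt n}\quad\text{if }w\le c\sqrt n.$$

*Proof.* Let $A=\{0,1,0',1',\bot\}$, and fix a surjection $\delta:\{0,1\}^3\to A$. The unary rule *Coin* has constant value $\{0,1\}$. For bits $a,b,b_1,b_2,b_3$, the other three rules are
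$$\text{Product}(a,b)=(ab)',\qquad\text{Sum}(a',b')=(a\oplus b)',\qquad\text{Decode}(1',b_1',b_2',b_3')=\delta(b_1,b_2,b_3).$$
They return $\bot$ on all other inputs. Write $*$ for the coordinatewise product on $\mathbb F_2^n$.

*Upper bound.* Let $r=\lceil2\sqrt n\rceil$, and store Coin outputs $g_1,\dots,g_r,h_1,\dots,h_r$. We check that the products $g_a*h_b$ span $\mathbb F_2^n$ with probability $1-o(1)$; compare [4].

Fix $u\ne0$ of weight $s$, and put $k=\lceil\min\{s,r\}/2\rceil$. The vectors $u*g_a$ have rank less than $k$ with probability at most
$$\binom r{k-1}2^{-(s-k+1)(r-k+1)}\le(r2^{-r/4})^s.$$
Otherwise, all $h_b$ are orthogonal to them with probability at most $2^{-kr}\le2^{-sr/2}+2^{-r^2/2}$. There are at most $n^s$ vectors of weight $s$ and $2^n$ vectors in all, so these bounds sum to $o(1)$.

Once the products span, any primed word can be accumulated in $O(n)$ queries and $O(1)$ extra slots. Decode then produces any word. We learn and produce $x$ as in Section 6.

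*Lower bound.* Take $x=(1',\dots,1')$, $w\le\sqrt n/10$ and $T\le2^{\sqrt n/10}$. Except with probability $T(4/5)^n$, every generated word contains $\bot$. Product, Sum and Decode pass $\bot$ to their children, and until $x$ is queried every Decode output contains $\bot$. So the words without $\bot$ are Coin outputs and primed words obtained from them by Product and Sum.

Let $W$ be the span of the primed words in the pool and all products of two, possibly equal, Coin words in the pool. Then $\dim W\le w^2$. Only a new Coin word $g$ can enlarge $W$. It adds the vectors $g*u$, where $u$ lies in the span of $\mathbf 1$ and the Coin words in the pool. Success therefore requires a round in which $g*u\in\mathbf 1+W$ for one of at most $2^{w+1}$ nonzero vectors $u$.

If $u$ has weight at least $n/4$, this has conditional probability at most $2^{w^2-n/4}$. To handle lighter vectors, sample $T$ Coin words in advance. By Hoeffding's inequality, some nonempty sum of at most $w$ of them, with or without $\mathbf 1$, has weight below $n/4$ with probability at most $2(T+1)^we^{-n/8}$. The success probability is thus at most
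$$T(4/5)^n+2(T+1)^we^{-n/8}+T\,2^{w+1+w^2-n/4}=o(1).\qquad∎$$

## 8. Discussion and Conclusion

For pure locus-wise recombination with a constant probability floor, the mechanism in the parity example of [2] accounts for every linear pool threshold. If efficient search is possible at all, the pool it needs is $\kappa n$ up to a polylogarithmic term. The threshold depends only on which letters the operators can output. Guidance that keeps the floor cannot change $\kappa$, whereas adding uniform crossover to any family removes all blockers and makes $\kappa$ zero.

We have not determined the optimal additive term in place of $O(\log^3n)$, or the exact exponential rate below the threshold. Our polynomial exponents depend on the rules and may be large. Theorem 3 shows that impure rules admit other thresholds, and classifying them remains open.
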